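# The bias of ESPRIT for pulses of unknown shape does not grow when the pulses collide

Claude

*Autonomous unpublished manuscript*

**Abstract.** When ESPRIT is applied to pulses of unknown shape, it has a bias that no number of snapshots removes. The available bound on this bias contains the condition number of a Vandermonde matrix and diverges as the pulses approach one another. We show that the bias itself does not diverge. For $S$ pulses of effective width $W$ and maximum overlapping sub-arrays, it is at most $CSW$, whatever the separation and the dynamic range of the pulse spectrum. The order $SW$ is attained by rectangular pulses. For narrow pulses we extend the bound to arbitrary sub-arrays and noisy subspaces, and replace $S$ by the size of the largest cluster. We also determine what ESPRIT returns for colliding narrow pulses: the real parts of the zeros of a finite free convolution of the annihilating polynomial with the Appell polynomial of the pulse.

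## I. Introduction

We consider $L$ snapshots
$$y_l(t)=\sum_{k=1}^S x_{k,l}\,g(t-\tau_k),\qquad l=1,\dots,L,$$
of $S$ pulses with a common unknown shape $g$. Time is scaled so that the locations $\tau_k$ are distinct points of $\mathbb T=\mathbb R/2\pi\mathbb Z$. ESPRIT [3] estimates them from Fourier measurements on two sub-arrays. Without noise it is exact if the Fourier transform $G$ of the pulse takes equal values at paired frequencies [2]. This is the *pairwise identical condition* (PIC).

Kalra and Lee [1] analyzed ESPRIT without the PIC. Their bias term is the largest violation of the PIC, multiplied by the dynamic range of $G$ and by the condition number $\kappa(\boldsymbol\Phi)$ of the Vandermonde matrix. To control $\kappa(\boldsymbol\Phi)$, they require a separation $\Delta$ of a few Rayleigh lengths. For a cluster of $m$ pulses, $\kappa(\boldsymbol\Phi)$ grows like $\Delta^{-(m-1)}$, and noise is known to be amplified at this rate. We ask whether the error caused by the pulse shape is amplified too. In other words, what does ESPRIT return when the pulses really overlap?

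**Contributions:** We prove that this error is not amplified.

1. For maximum overlapping sub-arrays, the bias is $O(SW)$ for every configuration and every bandwidth (Theorem III.1).
2. For narrow pulses and any sub-arrays, the bias is $O(mW)$, where $m$ is the cluster size. The subspace error adds a separate term, in which it appears under an $m$th root (Theorem IV.1).
3. For colliding narrow pulses, the estimates have an explicit limit that does not depend on the sub-arrays (Theorem V.1). The limit shows that the order $SW$ is sharp.

**Related Work:** The stability of ESPRIT for clustered Dirac pulses is studied in [4], [5] and most recently by Huang and Liu [6]. One can treat the pulse shape as a perturbation in these analyses, but the resulting bound again diverges as $\Delta\to0$. Section V shows that this must happen to any bound that is linear in the PIC violation. The guarantees in [7], [8] assume a known pulse and separated locations. The methods in [9], [10], [11] estimate the unknown gains together with the locations. Our subject is the unmodified algorithm of [1], [2], for which we know of no earlier bias bound that is uniform in $\Delta$.

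The lower bound in Lemma A.3 follows W. Li's method [12] of splitting the nodes into separated classes and multiplying polynomials. Random sampling of exponential sums without a frequency gap appears in [13]. The polynomial operation in Section V is the finite free convolution [14], and Ćurgus and Mascioni [15] showed that such operations move zeros by a bounded distance. Its connection with ESPRIT appears to be new.

**Notation:** We write $|\cdot|_{\mathbb T}$ for distance on $\mathbb T$ and $\|\cdot\|$ for the Euclidean or spectral norm. For a positive weight $w$, let $\|f\|_w=\|wf\|$ and let $\operatorname{dist}_w$ be the associated distance. The letters $C,c$ denote positive absolute constants, and $C$ may change from line to line. The matching distance is
$$\operatorname{md}=\min_{\sigma\in\mathrm{perm}(S)}\max_k|\tau_k-\widehat\tau_{\sigma(k)}|_{\mathbb T}.$$

**Organization:** Section II gives the perturbation analysis. Sections III and IV apply it to maximum overlapping and general sub-arrays. Section V computes the limit for colliding pulses, and Section VI concludes. Proofs are in the Appendix.

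## II. Perturbation analysis of ESPRIT without separation

Let $\mathcal I=\{0,\dots,N-1\}$ with $N\ge S+1$. The sub-arrays are $\Omega_1\subset\mathcal I$ and $\Omega_2=\Omega_1+1$. Put $G(\omega)=\int g(t)e^{-i\omega t}dt$. The noise-free data on $\Omega=\Omega_1\cup\Omega_2$ are $\mathbf Y=\mathbf G\boldsymbol\Phi\mathbf X$, where $\mathbf G=\operatorname{diag}(G(n))$ and $(\boldsymbol\Phi)_{n,k}=e^{-in\tau_k}$. We assume that $\mathbf X$ has full row rank.

Let $\mathbf U$ be an orthonormal basis of the range of $\mathbf Y$, and let $\widehat{\mathbf U}$ be an orthonormal estimate of it, with error
$$\varepsilon=\|\widehat{\mathbf U}\widehat{\mathbf U}^{\mathsf H}-\mathbf U\mathbf U^{\mathsf H}\|.$$
Let $\widehat{\mathbf U}_j$ consist of the rows in $\Omega_j$. ESPRIT returns $\widehat\tau_k=-\arg\mu_k$, where $\mu_k$ are the eigenvalues of $\widehat{\mathbf U}_1^\dagger\widehat{\mathbf U}_2$. The *bias* is the value of $\operatorname{md}$ at $\varepsilon=0$.

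We call $W>0$ an **effective width** of the pulse if $G$ is analytic and zero-free, with $|G'/G|\le W$, on
$$\{\omega\in\mathbb C:\operatorname{dist}(\omega,[0,N])\le 1/W\}.$$
Three examples follow.

- If $g$ is supported in $[-R/2,R/2]$, one can take $W=2R\|g\|_1/\min_{[0,N]}|G|$. Indeed, on the above set $|G'|\le0.65R\|g\|_1$, and hence $|G|\ge0.67\min_{[0,N]}|G|$.
- For a Gaussian of variance $\sigma^2$, one can take $W=\sigma+\sigma^2N$.
- For $g(t)=e^{-t/\sigma}\mathbb 1_{t>0}$, one can take $W=2\sigma$ for every $N$.

For $t\in\mathbb C$ let $e_t(n)=e^{-int}$, and let $V=\operatorname{span}\{e_{\tau_k}\}$. Norms of sequences are taken over $\mathcal I$ unless stated otherwise. The shift $(Zf)(n)=f(n+1)$ acts on $V$ with eigenvalues $z_k=e^{-i\tau_k}$. The sub-array design enters through
$$\Lambda=\max_{0\ne f\in V}\frac{\|f\|}{\|f|_{\Omega_1}\|},$$
which we assume finite.

Let $P\varphi$ be the element $f\in V$ that minimizes $\sum_{n\in\Omega_1}|G(n)|^2|f(n)-\varphi(n)|^2$. Define
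$$\eta(\omega)=\frac{G(\omega+1)}{G(\omega)}-1,\qquad u(\omega)=\frac1{G(\omega+1)},\qquad w=\frac1{|u|}.$$
Then $\mathbf U_1^\dagger\mathbf U_2$ is similar to
$$K=P(1+\eta)Z=Z+P\eta Z .$$
A subspace error changes $K$ to $K+E$ for some operator $E$ on $V$. If $W\le1$, then within distance $1/W$ of $[0,N-1]$,
$$|u'/u|\le W,\qquad|\eta|\le e^W-1\le2W. \tag{1}$$

**Proposition II.1.** *Let $W\le1$ and $\lambda\in\mathbb C$. Put $L_\lambda=\min\{N,\,1+1/|\operatorname{Im}\lambda|\}$ and $\delta=\operatorname{dist}_w(ue_\lambda,V)/\|e_\lambda\|$. Suppose that $\delta>0$ and*
$$\operatorname{dist}_w(\eta ue_\lambda,V)\le24\,W\operatorname{dist}_w(ue_\lambda,V). \tag{2}$$
*If $e^{-i\lambda}$ is an eigenvalue of $K+E$, then*
$$1\le eL_\lambda\Big(26\,W\,\|\mathrm{Id}-P\|_w+\frac{2\|EZ^{-1}\|_w}{\delta}\Big). \tag{3}$$

Near a cluster, both distances in (2) are tiny, and only their ratio matters. For this reason the small quantity $\delta$ divides the noise term in (3) but not the pulse term. We will verify (2) on entire vertical lines close to any given point. The eigenvalues cannot cross these lines as the pulse is deformed into a Dirac.

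## III. ESPRIT with maximum overlapping sub-arrays

Here $\Omega_1=\mathcal I$, so that $\Lambda=1$.

**Theorem III.1.** *Let $\Omega_1=\mathcal I$ and $\varepsilon=0$. For every $N\ge S+1$, all distinct locations, and every pulse of effective width $W$,*
$$\operatorname{md}\le C\,S\,W .$$

There is no separation condition, and neither $\kappa(\boldsymbol\Phi)$ nor the dynamic range of $G$ appears. The gain over [1] is therefore not limited to clusters. For the exponential pulse with $\sigma\le1\le\sigma N$, the bias term in [1] is at least of order $\sigma(\sigma N)^2$, while Theorem III.1 gives $CS\sigma$. For a Gaussian, the term in [1] grows exponentially in $\sigma^2N^2$, while Theorem III.1 gives $CS(\sigma+\sigma^2N)$.

## IV. ESPRIT with general and random-doublet sub-arrays

We say that the locations have **cluster size** $m$, where $1\le m\le S$, if every closed arc of length $700m/N$ contains at most $m$ of them. Every configuration has cluster size $S$. No gap is required inside a cluster.

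**Theorem IV.1.** *There are absolute constants $c,C>0$ with the following property. Suppose that the locations have cluster size $m$, that $\Lambda NW\le c$, and that $\Lambda^2N\varepsilon\le c^m$. Then*
$$\operatorname{md}\le C\,m\left(W+\frac{(\Lambda^2N\varepsilon)^{1/m}}{N}\right).$$

For $m=1$ and $\Lambda=1$ this gives $W+\varepsilon$, the rate of [1] for separated pulses, under a larger separation constant. For $m>1$ the subspace error appears under an $m$th root, while the pulse width still enters linearly.

The next result bounds $\Lambda$ for random doublets. They are drawn as in [1], except that two doublets may share a frequency.

**Corollary IV.2.** *Fix any distinct locations and $\nu\in(0,1)$. Put each $n\in\mathcal I$ in $\Omega_1$ independently with probability $M/N$. If $M\ge CS^2\log(2S/\nu)$, then with probability at least $1-\nu$, Theorem IV.1 applies with $\sqrt{2N/M}$ in place of $\Lambda$.*

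## V. The limit of ESPRIT for colliding pulses

We now shrink the pulse and the locations together, so that their overlap stays fixed. Let $G_0$ be analytic near $0$ with $G_0(0)=1$. The operator $\mathcal G=G_0(i\,d/ds)$ acts on polynomials and preserves their degree and leading coefficient. If $G_0$ is the Fourier transform of a compactly supported $g_0$, then
$$(\mathcal Gq)(s)=\int g_0(t)\,q(s+t)\,dt .$$

**Theorem V.1.** *Fix $\Omega_1$ with $|\Omega_1|\ge S$ and distinct real numbers $s_1,\dots,s_S$. Let $G(\omega)=G_0(R\omega)$, $\tau_k=Rs_k$ and $\varepsilon=0$. Put*
$$p(s)=\prod_k(s-s_k),\qquad q=\mathcal G^{-1}p,$$
*and let $\zeta_1,\dots,\zeta_S$ be the zeros of $q$. As $R\to0$, after relabeling, $\widehat\tau_k/R\to\operatorname{Re}\zeta_k$.*

Thus $q$ is the polynomial whose average against the pulse is the annihilating polynomial $p$. In the language of [14], it is the finite free convolution of $p$ with the Appell polynomial $\mathcal G^{-1}s^S$.

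**Corollary V.2.**

*(i) Let $g_0\ge0$ have compact support, unit mass, mean zero and variance $v$. With $\bar s=\frac1S\sum_ks_k$,*
$$\sum_k(\operatorname{Re}\zeta_k-\bar s)^2\ge\sum_k(s_k-\bar s)^2+S(S-1)v .$$
*For $S=2$, the limiting estimated separation is exactly $\sqrt{(s_1-s_2)^2+4v}$.*

*(ii) Let $g_0=\mathbb 1_{[-1/2,1/2]}$. There are distinct $s_k$ such that $\operatorname{md}\ge(S/35-2)R$ for all small $R$, even after any common shift of the estimates.*

By (i), ESPRIT spreads a cluster outward. In (ii) one can take $W=3R$ for small $R$. Hence the order $SW$ in Theorem III.1 is sharp, as is the bias term in Theorem IV.1 for $m=S$.

**Remark V.3.** For $G_0(\omega)=1+(-i\omega)^S$ we get $q=p-S!$. If the $s_k$ are close to $0$, the bias is of order $R$, while the PIC violation is $O(R^S)$. So for $S\ge2$, no bound that is linear in the PIC violation can be uniform in $\Delta$.

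## VI. Conclusion and Discussions

The worst-case bias of ESPRIT for $S$ pulses of effective width $W$ is of order $SW$. Unlike noise, it is not amplified by the conditioning of the Vandermonde matrix.

We have not optimized the constants. Our noise bound and our bound for general sub-arrays require narrow pulses, $\Lambda NW\le c$. Extending them to wide pulses remains open.

## Appendix

### A. Proof of Proposition II.1

Let $\mu=e^{-i\lambda}$ and $(K+E)f=\mu f$ with $f\ne0$. Put
$$f_1=Zf,\qquad r=(\mathrm{Id}-P)\eta f_1-Ef .$$
Then $(1+\eta)f_1-\mu f=r$, that is,
$$G(n+1)f(n+1)-\mu\,G(n)f(n)=G(n)r(n),\qquad n\in\mathcal I .$$

Solve this recursion forward if $|\mu|\le1$ and backward otherwise. The summation kernel has $\ell_1$ norm at most $L_\lambda$, and $|G(n)|\le e\,w(n)$. So for some scalar $\alpha$,
$$f_1=\alpha\,ue_\lambda+v,\qquad\|v\|_w\le eL_\lambda\|r\|_w .$$

Since $f_1\in V$, we have $|\alpha|\operatorname{dist}_w(ue_\lambda,V)\le\|v\|_w$. Using (1), (2) and $\delta\le1$, we obtain
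$$\operatorname{dist}_w(\eta f_1,V)\le26W\|v\|_w,\qquad\|f_1\|_w\le2\|v\|_w/\delta .$$
In particular $v\ne0$. Finally,
$$\|r\|_w\le\|\mathrm{Id}-P\|_w\operatorname{dist}_w(\eta f_1,V)+\|EZ^{-1}\|_w\|f_1\|_w .$$
Combining these estimates and dividing by $\|v\|_w$ gives (3). ∎

### B. Growth of the distance to the signal subspace

Let $\rho_w(t)=\operatorname{dist}_w(e_t,V)$. Let $\rho_n(t)$ be the unweighted distance on the first $n$ indices, and write $\rho=\rho_N$. By duality,
$$\rho_w(t)=\max\Big\{|A(e^{-it})|:\ A(\xi)=\sum_{j<N}a_j\xi^j,\ \ A(z_k)=0\ \forall k,\ \ \|a/w\|\le1\Big\}. \tag{4}$$
The same formula holds for $\rho_n$, with degree less than $n$ and $w=1$.

*Reflection.* The map $f(n)\mapsto\overline{f(N-1-n)}$ is an isometry that preserves $V$ and sends $e_t$ to $e^{i(N-1)\bar t}e_{\bar t}$. Hence
$$\rho(t)=e^{(N-1)\operatorname{Im}t}\rho(\bar t).$$
The map sends $u$ and $\eta$ to functions that again satisfy (1), and it reverses $w$ accordingly. We verify (2) and bound $\delta$ using only (1). It therefore suffices to do so for $\lambda=x-iy$ with $y\ge0$. Rescaling $u$ changes neither, so we also assume $u(0)=1$.

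**Lemma A.1.** *For real $x$ and $y\ge0$, $\rho_n(x-iy)\ge e^{-ny}\rho_n(x)$.*

*Proof.* Take $A$ extremal for $x$. Replace each factor $\xi-z'$ with $|z'|<1$ by $1-\overline{z'}\xi$. This preserves $|A|$ on the unit circle, so the new polynomial is also extremal. Its zeros satisfy $|z'|\ge1$. For such zeros and $0\le r\le1$,
$$|re^{i\vartheta}-z'|^2-r|e^{i\vartheta}-z'|^2=(1-r)(|z'|^2-r)\ge0 .$$
Take $r=e^{-y}$ and multiply over the fewer than $n$ zeros. ∎

**Lemma A.2.** *Suppose $|\log(w(j+1)/w(j))|\le\beta$ for all $j$. Let $\lambda=x-iy$ with $y>0$, $y\ge4\beta$ and $\rho_w(\lambda)>0$. If $\rho_w\le e^\Gamma\rho_w(\lambda)$ on the disk $|t-\lambda|\le y/4$, then*
$$\rho_w(s)\le\rho_w(\lambda)\,e^{16\Gamma|s-\lambda|/y}\qquad\text{for }|s-\lambda|\le y/8 .$$

*Proof.* We may assume $\rho_w(s)>\rho_w(\lambda)$. Let $A$ be extremal for $s$. We claim that $A(e^{-it})$ has no zero in the disk.

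Suppose $z'=e^{-it'}$ is such a zero, so that $|z'|\le e^{-3y/4}$. The polynomial $A(\xi)/(\xi-z')$ vanishes at every $z_k$. Its coefficients are $\sum_{l\ge0}(z')^la_{j+1+l}$, so its norm in (4) is at most $1/(e^{-\beta}-|z'|)$. Extremality of $A$ gives
$$|e^{-is}-z'|\ge e^{-\beta}-|z'|\ge e^{-y/4}-e^{-3y/4}>\tfrac y2e^{-3y/4}.$$
But $|e^{-is}-z'|\le|s-t'|e^{-3y/4}\le\frac y2e^{-3y/4}$. This proves the claim.

Hence $H(t)=\Gamma+\log\rho_w(\lambda)-\log|A(e^{-it})|$ is harmonic and nonnegative on the disk, and $H(s)\le\Gamma$. Harnack's inequality gives $H(\lambda)-H(s)\le16\Gamma|s-\lambda|/y$. Since $\rho_w(\lambda)\ge|A(e^{-i\lambda})|$, the lemma follows. ∎

In the next two lemmas the locations have cluster size $m$. Put
$$h=\frac{175m}N,\qquad\Theta(x)=\prod_k\min\Big\{1,\frac{|x-\tau_k|_{\mathbb T}}h\Big\}.$$
At most $m$ locations lie within distance $2h$ of any point.

**Lemma A.3.** *For real $x$ and $y\ge0$,*
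$$\rho(x)\le C^m\sqrt N\,\Theta(x),\qquad\rho(x-iy)\ge C^{-m}\,\Theta(x)\,\|e_{x-iy}\| .$$

*Proof.* Call a location *near* if its distance to $x$ is less than $h$. Interpolate $t\mapsto e_t$ at the $j$ near locations, using their representatives closest to $x$. Newton's remainder formula gives
$$\rho(x)\le\sqrt N\,\frac{(Nh)^j}{j!}\,\Theta(x)\le\sqrt N\,e^{175m}\,\Theta(x).$$

For the lower bound, let $z=e^{-y-ix}$. We construct a polynomial for (4), using $|1-re^{i\vartheta}|\ge|\vartheta|/\pi$ for $0\le r\le1$ and $|\vartheta|\le\pi$.

If $h\ge1$, then $S\le2m$ and $N\le175m$, and $A(\xi)=\prod_k(1-\xi/z_k)/2$ suffices. So assume $h<1$.

*Near locations.* For each of them use the factor $(1-(\xi/z_k)^d)/2$ with $d=\lceil1/h\rceil$. It is bounded by $1$ on the unit circle. Its modulus at $z$ is at least $|x-\tau_k|_{\mathbb T}/(2\pi h)$.

*Other locations.* Color them greedily into at most $m$ classes, each $h$-separated. Let $D=\lceil40/h\rceil$ and
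$$\Psi(\xi)=\Big(\frac1D\sum_{j<D}\xi^j\Big)^2 .$$
Then $\Psi(1)=1$, and for $r\le1$,
$$|\Psi(re^{i\vartheta})|\le\min\{1,(\pi h/20\vartheta)^2\}.$$
Summing the second bound over the points of a class at distance at least $h$ from a given angle gives less than $1/12$. At most two points of the class are closer than $h$ to that angle.

By diagonal dominance there are coefficients $|b_l|\le12/11$ such that $1-\sum_lb_l\Psi(\xi/z_l)$ vanishes on the class, where $l$ runs over the class. This factor is bounded by $4$ on the unit circle and has modulus at least $1/2$ at $z$.

All these factors have total degree at most $84m/h<N/2$. Multiply them by $A_0(\xi)=\sum_{j<N/2}\bar z^j\xi^j$, which satisfies
$$A_0(z)=\|A_0\|^2\ge\|e_{x-iy}\|^2/2 .$$
The product has degree less than $N$, norm at most $4^m\|A_0\|$, and modulus at least $(4\pi)^{-m}\Theta(x)\|A_0\|^2$ at $z$. Now apply (4). ∎

**Lemma A.4.** *Let $0<\ell\le m/N$ and $x_0\in\mathbb R$. There is a real $x$ with $|x-x_0|\le C\ell$ such that, for all $\lambda=x-iy$ with $y\ge0$ and all $s\in\mathbb C$,*
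$$\rho(s)\le\rho(\lambda)\,e^{240m|s-\lambda|/\ell},\qquad\rho(\lambda)\ge\Big(\frac{\ell N}{Cm}\Big)^m\|e_\lambda\| .$$

*Proof.* Let $\psi(t)=|\sin((t-x_0-i\ell)/2)|$. Choose $x$ with $|x-x_0|\le\pi$ that maximizes $\rho/\psi^{2m}$ on $\mathbb R$.

*Step 1: growth.* On $\operatorname{Im}t\le0$, the function $\log\psi$ is harmonic and bounded below, with gradient at most $2/\ell$. For $A$ as in (4), the function $\log|A(e^{-it})|-2m\log\psi(t)$ is therefore subharmonic and bounded above there. By the Phragmén–Lindelöf principle it is bounded by its supremum on $\mathbb R$. Hence $\rho(t)\le\rho(x)e^{4m|t-x|/\ell}$ for $\operatorname{Im}t\le0$. By reflection and $N\le m/\ell$,
$$\rho(t)\le\rho(x)\,e^{a|t-x|}\quad\text{for all }t\in\mathbb C,\qquad a=5m/\ell .$$

Lemma A.1 now gives $\rho(s)\le\rho(\lambda)e^{a(2y+|s-\lambda|)}$. This proves the first claim when $|s-\lambda|\ge y/8$. For the remaining $s$, apply Lemma A.2 with $\beta=0$ and $\Gamma=3ay$.

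*Step 2: position of $x$.* Put
$$\Delta_k=\max\{\ell,|x_0-\tau_k|_{\mathbb T}\},\qquad\Theta_\ell=\prod_k\min\{1,\Delta_k/h\}\ge(\ell/h)^m .$$
With $\varrho=1+|x-x_0|/\ell$, the triangle inequality gives $\Theta(x)\le\varrho^m\Theta_\ell$.

For $|x'-x_0|\le\ell$, at most $m$ factors of $\Theta(x')$ differ from $1$. Each of them is at least
$$\tfrac12\min\{1,\Delta_k/h\}\,\min\{1,|x'-\tau_k|_{\mathbb T}/\ell\}.$$
The logarithm of the last minimum has mean at least $-1$ over these $x'$. So some $x_1$ with $|x_1-x_0|\le\ell$ has $\Theta(x_1)\ge(2e)^{-m}\Theta_\ell$.

Also $\psi(x_1)\le\ell$ and $\psi(x)\ge\varrho\ell/(2\pi)$. The choice of $x$ and Lemma A.3 yield
$$C^{-m}\varrho^{2m}\sqrt N\,\Theta_\ell\le\rho(x)\le C^m\sqrt N\,\Theta(x)\le C^m\varrho^m\sqrt N\,\Theta_\ell .$$
Thus $\varrho\le C$ and $\Theta(x)\ge C^{-m}\Theta_\ell$. The lower bound in Lemma A.3 gives the second claim. ∎

### C. Proof of Theorem IV.1

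Normalize $G(1)=1$. For small $c$, the values of $|G|$ on $[0,N]$ lie in $[1/2,2]$ and differ by a factor of at most $2$. Hence $\|P\|$ and $\|\mathrm{Id}-P\|$ are at most $C\Lambda$.

*Step 1: the operator $E$.* Apply Lemma A.4 with $\ell=m/N$ and let $y\to\infty$. The first coordinate vector then has distance at least $C^{-m}$ from $V$. So $|f(0)|^2\le(1-C^{-2m})\|f\|^2$ on $V$, which gives $\|f\|\le C^m\|Zf\|$. By reflection, both $\|Z\|$ and $\|Z^{-1}\|$ are at most $C^m$.

Let $B_jf=(Gf)|_{\Omega_j}$. Then $K=B_1^\dagger B_2$, $\|B_1^\dagger\|\le2\Lambda$ and $\|B_2\|\le C^m$. The range of $\widehat{\mathbf U}$ is the image of the range of $\mathbf U$ under $\mathrm{Id}+\Xi$, for some $\Xi$ with $\|\Xi\|\le2\varepsilon$. Let $\widehat B_j$ be the corresponding perturbed maps. They satisfy $\|\widehat B_j-B_j\|\le C^m\varepsilon$. For small $c$, the map $\widehat B_1$ is therefore injective and $\|\widehat B_1^\dagger\|\le4\Lambda$.

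For injective matrices, Wedin's bound [16] states that
$$\|\widehat B_1^\dagger-B_1^\dagger\|\le\sqrt2\,\|B_1^\dagger\|\,\|\widehat B_1^\dagger\|\,\|\widehat B_1-B_1\| .$$
So $\widehat{\mathbf U}_1^\dagger\widehat{\mathbf U}_2$ is similar to $\widehat B_1^\dagger\widehat B_2=K+E$, where
$$\|EZ^{-1}\|\le C^m\Lambda^2\varepsilon . \tag{5}$$

*Step 2: deformation.* For $\theta\in[0,1]$, the function $G^\theta=\exp(\theta\log G)$ also has effective width $W$. Let $K_\theta$ be its ESPRIT operator. The family $K_\theta+\theta E$ is continuous and starts at $Z$. It is invertible, because $\|P\eta\|+\|EZ^{-1}\|<1$ for every $\theta$.

Call $x\in\mathbb R$ *free* if no member of the family has an eigenvalue $e^{-i\lambda}$ with $\operatorname{Re}\lambda=x$. The eigenvalues can be followed along continuous paths $e^{-i\lambda_k(\theta)}$ with $\lambda_k(0)=\tau_k$. The real part of $\lambda_k(\theta)$ never reaches a free point. Consequently,
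$$\text{if every interval of length }d\text{ contains a free point, then }\operatorname{md}\le d. \tag{6}$$

*Step 3: free points.* Let
$$\ell=C_1m\big(W+(\Lambda^2N\varepsilon)^{1/m}/N\big),$$
where $C_1$ is a large absolute constant. Choose $c$ afterwards, so small that $\ell\le m/N$. Take $x$ from Lemma A.4, which does not depend on $\theta$. Let $\lambda=x-iy$ and $b=240m/\ell$.

The class of $e_t$ modulo $V$ is an entire function of $t$ with norm $\rho(t)$. Its $j$th derivative is the class of $(-in)^je_t$. Cauchy's estimate on the circle of radius $j/b$ about $\lambda$ gives
$$\operatorname{dist}(n^je_\lambda,V)\le(eb)^j\rho(\lambda). \tag{7}$$

By (1), both $u$ and $\eta u/(2W)$ are bounded by $e$ on $|\omega|\le1/W$. Their Taylor coefficients at $0$ are thus at most $eW^j$, and the series converge on $\mathcal I$. For large $C_1$ we have $ebW\le1/20$. Summing (7) and using $u(0)=1$ gives
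$$\operatorname{dist}(ue_\lambda,V)\ge\tfrac12\rho(\lambda),\qquad\operatorname{dist}(\eta ue_\lambda,V)\le6W\rho(\lambda). \tag{8}$$

The weight varies by a factor of at most $2$, so (2) holds. Lemma A.4 also gives
$$\delta\ge\tfrac14\big(\ell N/(Cm)\big)^m .$$
By (5) and $L_\lambda\le N$, the right side of (3) is at most $C\Lambda NW+(C/C_1)^m$, which is less than $1$.

This holds for every $\theta$ and, by reflection, for both signs of $\operatorname{Im}\lambda$. Hence $x$ is free. Since $x_0$ in Lemma A.4 was arbitrary, (6) gives $\operatorname{md}\le C\ell$. ∎

### D. Proof of Theorem III.1

Let $c$ be the constant of Theorem IV.1. If $NW\le c$, apply that theorem with $m=S$.

Otherwise let $n_0=\lfloor c_1/W\rfloor\le N$, where $c_1\le c$ is a small absolute constant. We may assume $n_0\ge9S$, since otherwise the trivial bound $\operatorname{md}\le\pi$ suffices. Now $P$ is an orthogonal projection for a weight within a factor $e^{\pm W}$ of $w$. So $\|P\|_w$ and $\|\mathrm{Id}-P\|_w$ are at most $2$. The family $K_\theta$ is again invertible, and (6) applies.

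On the first $n_0$ indices, the squared norm of the orthogonal projection of $e_x$ onto $V$ has integral $2\pi S$ over $[0,2\pi]$, by Parseval's identity. It therefore exceeds $3n_0/4$ on a set of measure less than $9S/n_0$. So every interval of length $9S/n_0$ contains an $x$ with
$$\rho_{n_0}(x)\ge\sqrt{n_0}/2 . \tag{9}$$
It remains to show that such an $x$ is free. Fix $\theta$, let $\operatorname{Re}\lambda=x$, and put $\mu=e^{-i\lambda}$.

*Case 1: $|\operatorname{Im}\lambda|\le1/n_0$.* Consider any window of $n_0$ consecutive indices. By (9), Lemma A.1, reflection and the shift invariance of $V$, the distance from $e_\lambda$ to $V$ on the window is at least $1/(2e)$ times the norm of $e_\lambda$ there.

For $f\in V$, solve the first-order recursion on the window. This gives $f=\alpha e_\lambda+v$ with $\|v\|\le n_0\|(Z-\mu)f\|$. Since $\|\alpha e_\lambda\|\le2e\|v\|$, we get $\|f\|\le7n_0\|(Z-\mu)f\|$ on the window.

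Cover $\mathcal I$ by windows so that each index is used at most twice. The weight varies by a factor of at most $2$ on each window, so
$$\|f\|_w\le20n_0\|(Z-\mu)f\|_w .$$
If $K_\theta f=\mu f$, then $(Z-\mu)f=-P\eta Zf$. Using $|\mu|\le e$,
$$\|(Z-\mu)f\|_w\le4W\|Zf\|_w\le4W(20en_0+1)\|(Z-\mu)f\|_w .$$
For small $c_1$ this forces $(Z-\mu)f=0$, and then $f=0$.

*Case 2: $|\operatorname{Im}\lambda|>1/n_0$.* We verify (2). By reflection take $\lambda=x-iy$ and $u(0)=1$. Then $e^{-Wn}\le w(n)\le e^{Wn}$ and $y\ge4W$.

On the disk $|t-\lambda|\le y/4$,
$$\rho_w(t)\le\Big(\sum_{n\ge0}e^{-yn}\Big)^{1/2}\le\sqrt{2n_0}.$$
On the other hand, (9) and Lemma A.1 give
$$\rho_w(\lambda)\ge e^{-1-n_0y}\sqrt{n_0}/2\ge e^{-4n_0y}\sqrt{2n_0}. \tag{10}$$
So Lemma A.2 applies with $\Gamma=4n_0y$. Put $b=64n_0$ and $J=\lfloor8n_0y\rfloor\ge\Gamma$. Cauchy's estimate now gives (7) in the weighted norm for all $j\le J$, because the radii $j/b$ do not exceed $y/8$.

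Let $\varphi$ be $u$ or $\eta u/(2W)$, and let $\varphi_J$ be its Taylor polynomial at $0$ of degree less than $J$. Its coefficients are at most $eW^j$, and $w|\varphi|\le1$ on $\mathcal I$. We claim that
$$w(n)\,|\varphi(n)-\varphi_J(n)|\le7e^{Wn}(2Wn)^J .$$
For $2Wn\le1$ this follows by summing the tail of the series. For $2Wn>1$ it follows by bounding $\varphi$ and $\varphi_J$ separately.

Since $y-W\ge3y/4$,
$$\|(\varphi-\varphi_J)e_\lambda\|_w\le7\sqrt{2n_0}\,\max_{n\ge0}(2Wn)^Je^{-yn/4}\le7\sqrt{2n_0}\,(24Wn_0)^J .$$
By (10), this is at most $7(24eWn_0)^J\rho_w(\lambda)$, which is at most $\rho_w(\lambda)/100$ for small $c_1$.

Apply (7) to the terms of $\varphi_J$, with $ebW\le1/20$. We obtain (8) in the weighted norm, so (2) holds and $\delta>0$. As $L_\lambda\le1+n_0$ and $E=0$, the right side of (3) is at most $Cc_1<1$. So $\mu$ is not an eigenvalue.

Thus $x$ is free, and (6) gives $\operatorname{md}\le9S/n_0\le CSW$. ∎

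### E. Proof of Corollary IV.2

We use the following fact [17]. For every $d\ge1$ there is a polynomial $\chi$ of degree at most $d$ with $\chi(0)=1$, $\chi(1)=0$, and $|\chi|\le e^{2/d}$ on the unit circle.

Take $d=\lfloor(N-1)/(2S)\rfloor$ and write
$$\prod_k\chi(\xi/z_k)=1+\sum_{j\ge1}Q_j\xi^j .$$
Every $f\in V$ satisfies $f(n)=-\sum_{j\ge1}Q_jf(n+j)$. Since $N\ge M\ge CS^2$,
$$\sum_{j\ge1}|Q_j|^2\le e^{4S/d}-1\le CS^2/N .$$
Hence $|f(n)|^2\le(CS^2/N)\|f\|^2$ for $n\le(N-1)/2$, and by reflection for all $n\in\mathcal I$.

So the rows of an orthonormal basis of $V$ have squared norm at most $CS^2/N$. The Gram matrix of the sampled rows has mean $(M/N)\mathrm{Id}$. By the matrix Chernoff inequality [18], its least eigenvalue falls below $M/(2N)$ with probability at most $Se^{-M/(CS^2)}\le\nu$. ∎

### F. Proofs of Theorem V.1 and Corollary V.2

*Proof of Theorem V.1.* Let $\mathcal V=\operatorname{span}\{e^{-i\omega s_k}\}$, so that $V$ consists of the sequences $f(Rn)$ with $f\in\mathcal V$. The space $\mathcal V$ has a basis $\psi_j(\omega)=\omega^j+O(\omega^S)$, $0\le j<S$. For $\varphi$ analytic near $0$, let $P_0\varphi\in\mathcal V$ agree with $\varphi$ up to order $S-1$ at $0$.

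As $R\to0$, the least-squares weights tend to $1$. The matrix $(R^{-j}\psi_j(Rn))_{n\in\Omega_1,\,j<S}$ tends to $(n^j)$, which has full column rank. The samples of $\varphi-P_0\varphi$ are $O(R^S)$, so their least-squares coefficient on $\psi_j$ is $O(R^{S-j})$. Thus $P\varphi\to P_0\varphi$, uniformly over $\varphi$ bounded on a fixed disk. Consequently,
$$\frac{Kf-f}R=P\left[\frac{(G_0f)(\cdot+R)-G_0f}{R\,G_0}\right]\longrightarrow-i\mathcal Af,\qquad\mathcal Af=P_0\left[\frac{i(G_0f)'}{G_0}\right].$$
It suffices to show that $\mathcal A$ has characteristic polynomial $q$. The eigenvalues of $K$ are then $1-iR\zeta_k+o(R)$.

Pair a polynomial $\phi(s)$ with a germ $\varphi(\omega)$ by
$$\langle\phi,\varphi\rangle=[\phi(i\,d/d\omega)\varphi](0).$$
Then $\langle\phi,i\varphi'\rangle=\langle s\phi,\varphi\rangle$ and $\langle\phi,G_0\varphi\rangle=\langle\mathcal G\phi,\varphi\rangle$. Also $\langle p,f\rangle=0$ for $f\in\mathcal V$, and $\langle\phi,P_0\varphi\rangle=\langle\phi,\varphi\rangle$ when $\deg\phi<S$. For such $\phi$, using $\mathcal Gq=p$,
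$$\langle\mathcal G\phi,\mathcal Af\rangle=\langle\mathcal G(s\phi),f\rangle=\langle\mathcal G(s\phi\bmod q),f\rangle .$$
The pairing $(\phi,f)\mapsto\langle\mathcal G\phi,f\rangle$ is nondegenerate. So $\mathcal A$ is the transpose of multiplication by $s$ modulo $q$, whose characteristic polynomial is $q$. ∎

*Proof of Corollary V.2.* (i) We have $q=p-\frac v2p''+\cdots$, where the omitted terms have degree at most $S-3$. Newton's identities give $\sum_k\zeta_k=\sum_ks_k$ and
$$\sum_k(\zeta_k-\bar s)^2=\sum_k(s_k-\bar s)^2+S(S-1)v .$$
Now use $(\operatorname{Re}z)^2\ge\operatorname{Re}(z^2)$. For $S=2$, simply $q=p-v$.

(ii) We may assume $S>70$. For $p=s^S$ we have $q(s)=\mathsf B_S(s+\frac12)$, where $\mathsf B_S$ is the Bernoulli polynomial. On $[0,1]$, it has mean zero, and its first Fourier coefficient has modulus $S!/(2\pi)^S$. Hence some $x\in[0,1]$ satisfies $\mathsf B_S(x)\le-\frac12S!/(2\pi)^S$.

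Let $j=\lfloor S/(4\pi e)\rfloor$. Since $S!>(S/e)^S$ and $S2^{-S}\le\frac12$,
$$\mathsf B_S(x+j)=\mathsf B_S(x)+S\sum_{l<j}(x+l)^{S-1}\le-\frac{S!}{2(2\pi)^S}+Sj^S<0 .$$
So $q$ has a real zero greater than $j-\frac12$. By parity it also has one less than $-(j-\frac12)$. Choose distinct $s_k$ close to $0$, and apply continuity of zeros and Theorem V.1. ∎
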